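# The exchange rate between hidden units and the size of weights in feedforward networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A derivative of a hidden unit with respect to its parameters can be approximated by networks of fixed size, at the price of growing weights. We ask how much of this growth each additional hidden unit saves. For the derivative of multiorder $\mathbf s$ of a hyperbolic tangent perceptron, we prove that $m$ units with weights bounded by $B$ leave an error of at least $B^{-m/e(\mathbf s)-o(1)}$. Here $e(\mathbf s)$ is the number of edges of the $(s_1+1)\times\dots\times(s_p+1)$ grid. The exponent is attained up to an absolute additive constant whenever the numbers $s_j+1$ have pairwise greatest common divisors at most 2. We also determine the rate for all differential operators of order two. For arbitrary linear combinations of derivatives we prove a sharp inequality and characterize equality.

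**Keywords.** One-hidden-layer networks, size of weights, iterated partial derivatives, lower bounds, numerical differentiation.

## 1 Introduction

Networks of a fixed size can approximate with any accuracy some functions that they cannot compute. Girosi and Poggio [1] observed this for the derivative of the logistic sigmoid. Kůrková [2] extended their example to all iterated partial derivatives $D_1^{s_1}\dots D_p^{s_p}\phi(\mathbf y,\cdot)$ of a smooth hidden unit function with respect to its parameters. Her networks have $\prod_j(s_j+1)$ units on a grid of mesh $1/n$ and output weights of order $n^{|\mathbf s|}$. As she pointed out, such weights soon exhaust the available precision.

This raises the question of how much smaller the weights can be when more units are allowed. We show that the two resources multiply. For error $\varepsilon$, the number $m$ of units and the bound $B$ on weights obey a law of the form
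$$m\log B\approx L\log(1/\varepsilon).$$
We call $L$ the *exchange rate* of the function. While the least number of units is the number of vertices of the grid in [2], the exchange rate is at least the number of its edges, with equality under an arithmetic condition. The networks attaining it have their units on curves, in general singular ones.

Earlier quantitative results concern particular constructions or the simplest collision of units. Mahan, King and Cloninger [3] related error to weight size for one sequence of networks converging to the first derivative of the activation function, and proposed studying this relation for fixed architectures in general. De Ryck, Lanthaler and Mishra [4] estimated the weights of central difference networks approximating monomials. Fernández [5] found a sharp law of weight growth when two translates of a kernel on the line collide. Li et al. [6] obtained optimal trade-offs in a different setting, that of Hölder balls and deep networks with a specially designed activation function. We know of no earlier lower bound for mixed derivatives that gives the correct dependence on the number of units. The difficulty is that units may collide at many different speeds and along arbitrary paths.

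Section 2 defines the exchange rate. Section 3 treats iterated partial derivatives, and section 4 their linear combinations. Section 5 gives examples, and section 6 discusses what remains open. The proofs are collected in section 7.

## 2 The exchange rate

Let $\mathcal R$ denote the real numbers, and let $A\subset\mathcal R^d$ be compact. A $\phi$-network computes a function $\sum_i w_i\phi(\mathbf y_i,\mathbf x)$ on $A$, where $w_i\in\mathcal R$ and $\mathbf y_i\in\mathcal R^p$. All our results hold in each of the following two settings.

**(T)** $\phi(\mathbf v,b,\mathbf x)=\tau(\mathbf v\cdot\mathbf x+b)$, where $\tau$ is the hyperbolic tangent, and $A$ has non-empty interior. A vector $\mathbf y=(\mathbf v,b)$ is *admissible* if $\mathbf v\ne\mathbf 0$. The vectors $\mathbf y$ and $-\mathbf y$ are not counted as distinct. Approximating networks may use any inner parameters.

**(G)** $\phi\in\mathcal C^\infty(\mathcal R^{p+d})$, and inner parameters are confined to a compact set $\Omega$. The parameter derivatives $D^\beta\phi(\mathbf y,\cdot)$, for all $\mathbf y\in\Omega$ and all multiindices $\beta$, are linearly independent on $A$. Interior points of $\Omega$ are *admissible*. This is the setting of units that are not derivative recursive in the sense of [2].

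Let $E(f,m,B)$ be the distance in $\mathcal C(A)$ from $f$ to the networks with at most $m$ units and all parameters bounded by $B$. Define
$$\alpha(f,m)=\limsup_{B\to\infty}\frac{\log(1/E(f,m,B))}{\log B}.$$
The *exchange rate* is $L(f)=\lim_{m\to\infty}m/\alpha(f,m)$, when the limit exists.

Our upper bounds on $\alpha$ use only the constraint on output weights. Each lower bound $\alpha(f,m)\ge a$ is proved in the stronger form $E(f,m,B)=\mathcal O(B^{-a})$.

A *differential functional* is a finite sum $P(h)=\sum_\beta a_\beta D^\beta h(\mathbf 0)$ with real coefficients. Its *symbol* is $\sum_\beta a_\beta\mathbf z^\beta$, and its *order* is the degree of the symbol. We write $P_{\mathbf y}\phi$ for the function $\mathbf x\mapsto P(\phi(\mathbf y+\cdot,\mathbf x))$. By $N(P)$ we denote the dimension of the space spanned by the symbol and all its derivatives. Equivalently, $N(P)$ is the rank of the bilinear form $(g,h)\mapsto P(gh)$ on polynomials.

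## 3 Iterated partial derivatives

For a multiindex $\mathbf s\neq\mathbf 0$ put
$$e(\mathbf s)=\sum_{j=1}^p s_j\prod_{i\ne j}(s_i+1).$$
This is the number of edges of the grid $\prod_j\{0,\dots,s_j\}$.

We need one related number. Choose $j_0$ so that $s_{j_0}$ is the least positive entry of $\mathbf s$. Put $a_j=s_j+1$ if $j=j_0$ or $s_j=0$, and $a_j=s_j+2$ otherwise. Let $e^+(\mathbf s)=\sum_j s_j\prod_{i\ne j}a_i$.

**Theorem 3.1** *Let $\mathbf y$ be admissible, $\mathbf s\ne\mathbf 0$, and $f=D_1^{s_1}\dots D_p^{s_p}\phi(\mathbf y,\cdot)$. Then for every positive integer $m$:*

*(i) $\alpha(f,m)\le m/e(\mathbf s)$;*

*(ii) if $\gcd(s_i+1,s_j+1)\le2$ for all $i\ne j$, then $\alpha(f,m)\ge m/e(\mathbf s)-5$, and so $L(f)=e(\mathbf s)$;*

*(iii) in all cases $\alpha(f,m)\ge m/e^+(\mathbf s)-5$.*

For fixed $p$, the ratio $e^+(\mathbf s)/e(\mathbf s)$ tends to 1 as the positive entries of $\mathbf s$ grow. Thus (i) is asymptotically sharp even without the arithmetic condition.

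The other end of the trade-off, where the number of units is minimal, behaves differently.

**Proposition 3.2** *Let $f$ be as in Theorem 3.1 and $N=\prod_j(s_j+1)$. If $m<N$, then $E(f,m,B)$ does not tend to zero. For $m=N$, it lies between two positive multiples of $B^{-2/|\mathbf s|}$ for large $B$.*

The first assertion is a rank argument of the kind used by Rolnick and Tegmark [7] for monomials. The second says that central differences are optimal among networks of minimal size.

## 4 Linear combinations of iterated partial derivatives

The next theorem covers every linear combination of derivatives at admissible parameters in which each parameter vector carries a derivative of positive order.

**Theorem 4.1** *Let $\mathbf y_1,\dots,\mathbf y_k$ be distinct admissible vectors and $P_1,\dots,P_k$ differential functionals of positive orders. Put*
$$f=\sum_{c=1}^k(P_c)_{\mathbf y_c}\phi,\qquad \ell=\sum_{c=1}^k(N(P_c)-1).$$
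*Then $\alpha(f,m)\le m/\ell$ for every $m$. If $N(P_c)-1$ equals the order of $P_c$ for every $c$, then $\alpha(f,m)\ge m/\ell-2$, and so $L(f)=\ell$. Otherwise $\liminf_{m\to\infty}m/\alpha(f,m)>\ell$.*

In the case of equality, each $P_c$ is a combination of derivatives along a single smooth curve in the parameter space.

For order two the rate can be determined in all cases.

**Theorem 4.2** *Let $P$ have order two, let $r$ be the rank of the quadratic part of its symbol, and let $f=P_{\mathbf y}\phi$ with $\mathbf y$ admissible. Then for every $m$*
$$\frac m{2r}-2\le\alpha(f,m)\le\frac m{2r}.$$
*In particular, $L(f)=2r$.*

## 5 Perceptrons and Gaussian units

For hyperbolic tangent perceptrons, the results of section 3 give the following values, where $\mathbf v\neq\mathbf 0$ and $k\ge1$.

| function | least number of units | exchange rate |
|---|---|---|
| $\tau^{(k)}(x)$ | $k+1$ | $k$ |
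| $x\tau''(x)$ | 4 | 4 |
| $x\tau'''(x)$ | 6 | 7 |
| $x_1\cdots x_d\,\tau^{(d)}(\mathbf v\cdot\mathbf x+b)$ | $2^d$ | $d\,2^{d-1}$ |

The rate 7 is attained on a cusp. Indeed, $\frac12x\tau'''(x)$ is the coefficient of $t^7$ in $\tau((1+t^3)x+t^2)$. Interpolation at $t=\delta,2\delta,\dots,m\delta$ recovers it with weights $\mathcal O(\delta^{-7})$ and error $\mathcal O(\delta^{m-7})$.

The exchange rate is not determined by the least number of units. Both $\tau^{(5)}(x)$ and $x\tau'''(x)$ need six. With six units the second function is the easier one, since the exponents are $2/5$ and $2/3$. With many units it is the harder one, since the exponents are about $m/5$ and $m/7$.

By Theorem 4.2, the function $\|\mathbf x\|^2\tau''(\mathbf v\cdot\mathbf x+b)$ has rate $2d$.

Gaussian units of fixed width, $\exp(-\|\mathbf x-\mathbf y\|^2)$, satisfy (G) when $A$ has non-empty interior, because the functions $\mathbf x^\beta e^{2\mathbf y\cdot\mathbf x}$ are linearly independent. For centroids in a compact neighbourhood of the origin, $x_1\cdots x_d\exp(-\|\mathbf x\|^2)$ therefore has rate $d\,2^{d-1}$.

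## 6 Discussion

The exchange rate quantifies the limit on precision noted in [2]. Suppose that arithmetic of relative precision $\epsilon$ adds an error of order $\epsilon B$. Balancing this against $B^{-\alpha}$ gives the total error $\epsilon^{\alpha/(1+\alpha)}$. In this model, an optimal network with many units loses about the fraction $L/m$ of the available digits.

We have not determined the rate, or proved that it exists, when the condition in Theorem 3.1(ii) fails. The first such case is $\mathbf s=(2,2)$, where our bounds are 12 and 14. The argument for (i) applies also to difference formulas with complex nodes, and for these the construction in (ii) needs no arithmetic condition. An improvement of (i) must therefore use the reality of the parameters.

Our results let $B$ grow with $m$ fixed. They do not cover derivatives at $\mathbf v=\mathbf 0$, or Gaussians of variable width, whose parameter derivatives are related by the heat equation.

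## 7 Proofs

We first pass from networks to difference formulas. We then encode a formula in a matrix of rational functions and bound the degree of that matrix from below.

In setting (T), the separation of colliding from degenerating units in the first lemma is close to the argument of Bioli et al. [8].

**Lemma 7.1** *Let $f$ be as in Theorem 4.1, let $f_n=\sum_{i=1}^m w_{in}\phi(\mathbf y_{in},\cdot)$, and let $\varepsilon_n=\|f_n-f\|_\infty$. After passing to a subsequence, and in setting (T) changing the signs of some pairs $(w_{in},\mathbf y_{in})$, there are disjoint sets of units $I_1,\dots,I_k$ with the following properties. For $i\in I_c$ we have $\mathbf z_{in}=\mathbf y_{in}-\mathbf y_c\to\mathbf 0$, and for every polynomial $h$*
$$\Lambda_{cn}(h):=\sum_{i\in I_c}w_{in}h(\mathbf z_{in})-P_c(h)=\mathcal O(\varepsilon_n).$$

**Proof.** We may assume that each $\mathbf y_{in}$ either converges, or tends to infinity with $\mathbf y_{in}/\|\mathbf y_{in}\|$ convergent. In setting (T), call a unit *degenerate* if it tends to infinity or its limit has $\mathbf v=\mathbf 0$. Group the other units into sets $I_c$ according to their limits, changing signs where needed. Add any new limits to the list of the $\mathbf y_c$, with $P_c=0$.

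Let $s$ be the largest order of the $P_c$, and let $J=m+s$. We use Kergin interpolation [9, 10]. Given $J+1$ points, it assigns to a smooth $h$ a polynomial of degree at most $J$ that matches all derivatives of order less than $j$ at each point repeated $j$ times. This polynomial is given by integrals of derivatives of $h$ over simplices spanned by the points, and it tends to the Taylor polynomial as the points coalesce.

Take the points $\mathbf z_{in}$, $i\in I_c$, and complete them with at least $s+1$ copies of $\mathbf 0$. Then $\Lambda_{cn}$ has the same value on $h$ as on its interpolant. Hence $\Lambda_{cn}(h)=\mathcal O(T_n)$, where
$$T_n=\max_{c,\ |\beta|\le J}|\Lambda_{cn}(\mathbf z^\beta)|.$$
It suffices to show that $T_n=\mathcal O(\varepsilon_n)$.

Suppose not. Along a subsequence, $\varepsilon_n/T_n\to0$ and the $\Lambda_{cn}/T_n$ converge on smooth functions to differential functionals $Q_c$, not all zero. The convergence is uniform on the functions $\phi(\mathbf y_c+\cdot,\mathbf x)$, $\mathbf x\in A$. Put $g=\sum_c(Q_c)_{\mathbf y_c}\phi$. In setting (G) we get $g=\lim(f_n-f)/T_n=0$, contradicting linear independence.

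In setting (T), $g$ is a uniform limit of linear combinations $g_n$ of the degenerate units. Moreover,
$$g(\mathbf x)=\sum_{c,j}p_{cj}(\mathbf x)\,\tau^{(j)}(\mathbf v_c\cdot\mathbf x+b_c),$$
where $p_{cj}$ is the homogeneous part of degree $j$ of the symbol of $Q_c$, evaluated at $(\mathbf x,1)$. These polynomials are not all zero.

Choose a closed segment in $A$ avoiding the zeros of the affine functions with coefficient vectors $\lim\mathbf y_{in}/\|\mathbf y_{in}\|$, taken over the units tending to infinity. Choose it generically, so that on it the functions $\mathbf v_c\cdot\mathbf x+b_c$ are non-constant and distinct up to sign, and some $p_{cj}$ is non-zero. Let $t$ be an affine parameter on the segment.

There each degenerate unit equals $\pm(1-u_{in})/(1+u_{in})$, where $u_{in}$ is the exponential of an affine function and tends uniformly to a non-negative constant. So $g_n\prod_i(1+u_{in})$ is a combination of at most $2^m$ exponentials and tends to a non-zero multiple of $g$. It satisfies a homogeneous differential equation of order at most $2^m$ with constant coefficients, which we normalize to a unit vector. Passing to the limit in distributions along a subsequence, we find that $g$ satisfies such an equation too. Thus $g$ extends to an entire function of $t$.

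On the other hand, among the arguments of $\tau$ that occur in $g$ on the segment, choose $at+b$ with $|a|$ maximal. For an odd prime $q$, define $t_q$ by $at_q+b=\mathrm i\pi q/2$. If $t_q$ is also a pole of another $\tau(a't+b')$ occurring in $g$, then $(a',b')=\lambda(a,b)$ with $0<|\lambda|<1$ and $\lambda q$ an integer. For a given $\lambda$ this happens for at most one prime $q$. Since $\tau^{(j)}$ has poles of order exactly $j+1$, and a non-zero polynomial has finitely many zeros, $g$ has a pole at $t_q$ for all large $q$. This is a contradiction. □

To keep track of exponents we use an asymptotic field in the sense of Robinson [11]. Let $0<\alpha<\alpha(f,m)$. Choose $B_n\to\infty$ and networks with weights bounded by $B_n$ and errors at most $B_n^{-\alpha}$, and apply Lemma 7.1. For a complex sequence $a=(a_n)$ define its *size* by
$$\langle a\rangle=\lim\frac{\log|a_n|}{\log B_n},$$
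where the limit is taken along a fixed free ultrafilter.

The sequences of size less than $+\infty$, modulo those of size $-\infty$, form a field $K$ closed under taking roots. We have $\langle ab\rangle=\langle a\rangle+\langle b\rangle$ and $\langle a+b\rangle\le\max(\langle a\rangle,\langle b\rangle)$. Non-zero complex constants have size 0. The size of a vector or a matrix is the largest size of an entry.

An *$(m,\alpha)$-formula* for $P$ is a functional $\mu(h)=\sum_{i=1}^m w_ih(\mathbf z_i)$, with $w_i\in K$ and $\mathbf z_i\in K^p$, such that
$$\langle w_i\rangle\le1,\qquad\langle\mathbf z_i\rangle\le0,\qquad\langle\mu(h)-P(h)\rangle\le-\alpha\quad\text{for all monomials }h.$$
By Lemma 7.1,
$$\text{each }P_c\text{ has an }(m_c,\alpha)\text{-formula, with }\textstyle\sum_c m_c\le m.\tag{7.1}$$

For finitely many given vectors $\mathbf z\in K^p$, a generic complex linear form $t$ satisfies $\langle t(\mathbf z)\rangle=\langle\mathbf z\rangle$ for all of them. Indeed, the forms that fail for one non-zero vector make up a proper subspace.

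For a polynomial $g=\sum_j g_j\zeta^j$ over $K$ and a real number $Y$, put
$$\langle g\rangle_Y=\max_j(\langle g_j\rangle-jY).$$
This measures $g$ on the circle of radius $B_n^{-Y}$. By Gauss's lemma it is additive on products, so it extends to rational functions.

For an $r\times r$ matrix $M$ of rational functions, let $V_M(Y,\eta)$ be the maximum of $\langle g\rangle_Y-k\eta$ over $0\le k\le r$ and all minors $g$ of order $k$. The minor of order 0 is 1. This is a convex piecewise affine function of $\eta$ with integer slopes, and it vanishes for large $\eta$. Hence, if $\det M\ne0$,
$$V_M(Y,\eta)=\sum_{k=1}^r\max(\lambda_k^M(Y)-\eta,0),\qquad\lambda_1^M\ge\dots\ge\lambda_r^M.$$
The $\lambda_k^M$ play the role of logarithms of singular values. They satisfy
$$\lambda_1^M(Y)+\dots+\lambda_k^M(Y)=\min_\eta\,(V_M(Y,\eta)+k\eta).\tag{7.2}$$
They are continuous in $Y$ with finitely many affine pieces, and their sum is $\langle\det M\rangle_Y$.

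We say that $M$ has *degree at most* $\Delta$ if $M=M_0+C(\zeta I-T)^{-1}C'$ with matrices over $K$, where $T$ is a triangular $\Delta\times\Delta$ matrix whose diagonal entries have size at most 0. These bounds add when matrices are added. If $W$ is a matrix over $K$ and $\langle t\rangle\le0$, then $W/(\zeta-t)$ and $W\zeta/(\zeta-t)$ have degree at most $\operatorname{rank}W$. An $r\times r$ matrix of polynomials of degree at most $S$ in $1/\zeta$ has degree at most $rS$.

The next lemma is a piecewise linear version of the length–area method [12].

**Lemma 7.2** *Let $R$ and $F$ be $r\times r$ matrices over $K(\zeta)$ with $\det F\ne0$, and let $\alpha+H>0$. Assume that*

*(a) $M=R-F$ has degree at most $\Delta$, and all coefficients of its expansion in powers of $1/\zeta$ have size at most $-\alpha$;*

*(b) $\langle R\rangle_Y\le H$ for all $Y\ge0$;*

*(c) the numbers $Y_k=\inf\{Y\ge0:\lambda_k^F(Y)>H\}$ are finite.*

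*Then $0<Y_1\le\dots\le Y_r$, $\lambda_k^F(Y_k)=H$, and*
$$(\alpha+H)\sum_{k=1}^r\frac1{Y_k}\le\Delta.$$

**Proof.** Expand the minors of $M=R-F$ and of $F=R-M$. By (b), we get $V_M=V_F$ for $Y\ge0$ and $\eta\ge H$. By (c), the slope $-r$ occurs in this range, so $\det M\ne0$. Writing $\lambda_k=\lambda_k^M$, we obtain $\max(\lambda_k,H)=\max(\lambda_k^F,H)$ for $Y\geq 0$.

Let $\psi=\det(\zeta I-T)$. Then $\langle\psi\rangle_0=0$, and $\psi M$ is a polynomial matrix with coefficients of size at most $-\alpha$. Hence $\langle M\rangle_0\le-\alpha$, and so $\lambda_k(0)\le-\alpha$. By continuity, $Y_k>0$ and $\lambda_k(Y_k)=\lambda_k^F(Y_k)=H$. The ordering of the $Y_k$ follows from that of the $\lambda_k^F$.

By the Schur complement formula, $\psi$ times any minor of $M$ is a polynomial of degree at most $\Delta$. So for fixed $\eta$ the function
$$Y\mapsto\langle\psi\rangle_Y+\sum_k\max(\lambda_k(Y)-\eta,0)$$
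is convex, with slopes in $[-\Delta,0]$.

For all but finitely many $\eta$, every solution of $\lambda_k(Y)=\eta$ is isolated and is not a breakpoint of $\langle\psi\rangle_Y$ or of any $\lambda_j$. Each such solution contributes $|\lambda_k'(Y)|$ to a jump of the slope. Therefore
$$\sum_k\ \sum_{Y:\lambda_k(Y)=\eta}|\lambda_k'(Y)|\le\Delta.$$
Integrate this over $-\alpha<\eta<H$. If $\tilde\lambda_k$ denotes $\lambda_k$ truncated to $[-\alpha,H]$, a change of variables gives
$$\sum_k\int_0^{Y_k}(\tilde\lambda_k')^2\,dY\le(\alpha+H)\Delta.$$
Since $\tilde\lambda_k(Y_k)-\tilde\lambda_k(0)=\alpha+H$, the Cauchy–Schwarz inequality bounds the $k$-th integral from below by $(\alpha+H)^2/Y_k$. □

Let $q_1,\dots,q_p$ be positive integers, and put $\kappa=\prod_jq_j$ and $\theta=\sum_j(q_j-1)$. Give the variable $z_j$ the weighted degree $q_j$. Define a linear map $\Pi$ from polynomials in $\mathbf X=(X_1,\dots,X_p)$ to polynomials in $\mathbf z$ by
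$$\Pi\Big(\prod_jX_j^{q_j\beta_j+q_j-1}\Big)=\mathbf z^\beta,$$
sending all other monomials to zero. It maps forms of degree $j+\theta$ to weighted homogeneous polynomials of degree $j$.

**Lemma 7.3** *Let $P$ vanish on all monomials of weighted degree greater than $S$, where $S\ge1$. Let $\Phi$ be an $r\times r$ matrix of complex forms of degree $S+\theta$ with rank at most $\rho$ at every point. Assume that the matrix $G=P(\Pi\Phi)$ is invertible. If $P$ has an $(m,\alpha)$-formula with $\alpha>0$, then*
$$\alpha rS\le\kappa\rho m.$$

**Proof.** Replacing zero coordinates of the nodes by an element of size $-\alpha-1$ preserves the conditions on a formula. So we may assume that each set
$$Z_i=\{\mathbf X\in K^p: X_j^{q_j}=z_{ij}\text{ for all }j\}$$
has $\kappa$ points. They have a common size, which is at most 0. Choose a complex linear form $t$ with $\langle t(\mathbf X)\rangle=\langle\mathbf X\rangle$ on all the $Z_i$.

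Write $\mathbf X^*=\prod_jX_j^{q_j-1}$. Summation over roots of unity gives $(\Pi h)(\mathbf z_i)=\kappa^{-1}\sum_{\mathbf X\in Z_i}h(\mathbf X)/\mathbf X^*$. Define
$$R(\zeta)=\sum_{i=1}^m w_i\left[\frac1\kappa\sum_{\mathbf X\in Z_i}\frac{\Phi(\mathbf X)}{\mathbf X^*\,t(\mathbf X)^S}\cdot\frac{\zeta}{\zeta-t(\mathbf X)}\right].$$
The minors of $\Phi$ of order $\rho+1$ vanish identically, so $R$ has degree at most $\kappa\rho m$.

We claim that each bracket has size at most 0 for every real $Y$. The bracket is unchanged when $\mathbf X$ and $\zeta$ are divided by the same element of $K$. This merely shifts $Y$, so we may assume that the points of $Z_i$ have size 0.

The bracket is the coefficient of $\mathbf X^*$ in $\Phi t^{-S}\zeta(\zeta-t)^{-1}$, computed in the algebra $K(\zeta)[\mathbf X]/(X_j^{q_j}-z_{ij})_j$ with its monomial basis. In this basis, multiplication by $t$ or by an entry of $\Phi$ has a matrix of size at most 0. The matrix $U$ of $t$ has eigenvalues $t(\mathbf X)$, all of size 0. Hence $\langle\det U\rangle=0$ and $\langle\det(\zeta I-U)\rangle_Y=\kappa\max(-Y,0)$. Cramer's rule gives $\langle U^{-1}\rangle\le0$ and
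$$\langle\zeta(\zeta I-U)^{-1}\rangle_Y\le-Y-\max(-Y,0)\le0.$$
This proves the claim, and so $\langle R\rangle_Y\le1$.

Expand $R=\sum_{j\ge0}R_j\zeta^{-j}$. For $j\ge S$ we have $R_j=\mu(\Pi(\Phi t^{j-S}))$. Thus $R_S-G$, and all $R_j$ with $j>S$, have size at most $-\alpha$. The accuracy of the formula does not control the earlier coefficients, so we include them in the comparison matrix
$$F=\sum_{j<S}R_j\zeta^{-j}+G\zeta^{-S}.$$
Conditions (a) and (b) of Lemma 7.2 hold with $H=1$ and $\Delta=\kappa\rho m+rS$.

The matrix $\hat F=\zeta^SF$ is polynomial with constant term $G$, and $\lambda_k^{\hat F}(Y)=\lambda_k^F(Y)-SY$. Put $\Psi_k=\lambda_1^{\hat F}+\dots+\lambda_k^{\hat F}$. Since the minors of $\hat F$ are polynomials, (7.2) shows that each $\Psi_k$ is non-increasing in $Y$. Also $\Psi_r\ge\langle\det G\rangle=0$. For large $Y$ we have $\langle\hat F\rangle_Y=0$, which forces all $\lambda_k^{\hat F}(Y)$ to vanish. Hence (c) holds as well.

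Summation by parts gives
$$\sum_k(1-SY_k)=\sum_k\lambda_k^{\hat F}(Y_k)=\sum_{k<r}\big(\Psi_k(Y_k)-\Psi_k(Y_{k+1})\big)+\Psi_r(Y_r)\ge0.$$
So $\sum_kY_k\le r/S$, and therefore $\sum_k1/Y_k\ge rS$. Lemma 7.2 yields $(\alpha+1)rS\le\kappa\rho m+rS$. □

To obtain a suitable $\Phi$, we pair sections of vector bundles, following Landsberg and Ottaviani [13]. Matrices of this kind were studied for monomials by Oeding [14]. We use an Ulrich bundle on a Veronese variety. Its existence is due to Eisenbud and Schreyer [15], and the construction below is the one in [16].

**Lemma 7.4** *For all positive integers $p$ and $Q$ there are $\rho\ge1$ and a square matrix $\Phi$ of order $\rho Q^{p-1}$ with the following properties. Its entries are complex forms of degree $p(Q-1)$ in $p$ variables, its rank at every point is at most $\rho$, and its coefficient at $(X_1\cdots X_p)^{Q-1}$ is an invertible matrix.*

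**Proof.** For $p=1$ take $\Phi=X_1^{Q-1}$. Let $n=p-1\ge1$. Multiplication of $n$ binary linear forms defines a finite flat map $(\mathbb P^1)^n\to\mathbb P^n$, under which $\mathcal O(1)$ pulls back to $\mathcal O(1,\dots,1)$. Let $\mathcal E$ be the direct image of $\mathcal O(Q-1,2Q-1,\dots,nQ-1)$. It is a vector bundle of rank $\rho=n!$.

For $1\le j\le n$, all cohomology of $\mathcal E(-jQ)$ vanishes by the Künneth formula, because the $j$-th factor becomes $\mathcal O(-1)$. The same holds for $\mathcal E'=\mathcal E^\vee(pQ-p)$, since $\mathcal E'(-jQ)$ is Serre dual to $\mathcal E(-(p-j)Q)$.

Let $Z$ be the reduced complete intersection $X_1^Q=\dots=X_p^Q$. It consists of the $Q^n$ points $(1,\omega_2,\dots,\omega_p)$ with $\omega_j^Q=1$. The Koszul resolution of its ideal sheaf has terms that are sums of $\mathcal O(-jQ)$, $1\le j\le n$. By the vanishing just shown, restriction gives isomorphisms
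$$H^0(\mathcal E)\cong\bigoplus_{z\in Z}\mathcal E|_z,\qquad H^0(\mathcal E')\cong\bigoplus_{z\in Z}\mathcal E'|_z.$$

Let $\Phi$ be the matrix of the pairing $H^0(\mathcal E)\times H^0(\mathcal E')\to H^0(\mathcal O(pQ-p))$, in bases adapted to these decompositions. At each point it factors through the fibres, so its rank is at most $\rho$.

The coefficient of $(X_1\cdots X_p)^{Q-1}$ in a form $h$ of degree $p(Q-1)$ equals
$$Q^{-n}\sum_Z\omega_2\cdots\omega_p\,h(1,\omega_2,\dots,\omega_p).$$
Indeed, a monomial survives this sum only if all its exponents are congruent to $-1$ modulo $Q$, and the degree then forces them to equal $Q-1$. Applied to $\Phi$, the sum is block diagonal with invertible blocks. □

**Proof of Theorem 3.1**

(i) Let $Q$ be the least common multiple of the $s_j+1$. Put $q_j=Q/(s_j+1)$, $S=\sum_jq_js_j$ and $P(h)=D^{\mathbf s}h(\mathbf 0)$. Then $S+\theta=p(Q-1)$, and $P\circ\Pi$ is a non-zero multiple of the coefficient of $(X_1\cdots X_p)^{Q-1}$. By (7.1) and Lemmas 7.3 and 7.4, every positive $\alpha<\alpha(f,m)$ satisfies
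$$\frac m\alpha\ge\frac{Q^{p-1}S}{\kappa}=\prod_j(s_j+1)\sum_j\frac{s_j}{s_j+1}=e(\mathbf s).$$

(ii) and (iii). We keep the parameters with $s_j=0$ fixed, and so may assume that all $s_j\ge1$. Let $h_j$ be a real polynomial of degree $a_j$ divisible by $z_j^{s_j+1}$. Let $\Gamma$ be the complex curve
$$h_1(z_1)=\dots=h_p(z_p),$$
and denote the common value by $u$. Suppose that the real points of $\Gamma$ are Zariski dense in it. Put $a=\prod_ja_j$ and $\sigma=\sum_js_j/a_j$. We first show that
$$\alpha(f,m)\ge\frac m{a\sigma}-\frac2\sigma-1.\tag{7.3}$$

Give $z_j$ the weighted degree $1/a_j$, and let $T=\lfloor m/a\rfloor-1$. We may assume $T\ge\sigma$, since otherwise (7.3) is trivial. Modulo the polynomials $h_j-h_1$, each polynomial $g$ of weighted degree at most $T$ reduces to a combination of the functions $\mathbf z^\beta h_1^k$ with $\beta_j<a_j$ and $k\le T$.

A generic fibre of $u$ on $\Gamma$ is a full $a_1\times\dots\times a_p$ grid. So if $g$ vanishes on $\Gamma$, this combination is zero. In that case $g$ lies in the ideal generated by the $z_j^{s_j+1}$, and $P(g)=0$.

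Thus $P$ is well defined on the restrictions of these polynomials to the real points of $\Gamma$. The restrictions form a space of dimension at most $a(T+1)\le m$. Hence, on polynomials of weighted degree at most $T$, we have $P(g)=\sum_{i\le m}c_ig(\boldsymbol\xi_i)$ with real $c_i$ and $\boldsymbol\xi_i$.

Take the network with inner parameters $\mathbf y+(\delta^{1/a_j}\xi_{ij})_j$ and output weights $\delta^{-\sigma}c_i$. The rescaled formula is still exact in weighted degree at most $T$. By Taylor's formula its error is $\mathcal O(\delta^{T-\sigma})$, uniformly on $A$. Choosing $\delta$ to be a suitable multiple of $B^{-1/\sigma}$ proves (7.3).

In both applications below, $\sigma\ge1/2$. It remains to choose the $h_j$ and check density.

For (ii), take $a_j=s_j+1$ and $h_j=z_j^{a_j}$, so that $a\sigma=e(\mathbf s)$. The curve $\Gamma$ is the union of the curves
$$t\mapsto\big(\exp(2\pi\mathrm ik_j/a_j)\,t^{Q/a_j}\big)_j$$
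with integers $k_j$. By hypothesis, the numbers $a_j'=a_j/\gcd(a_j,2)$ are pairwise coprime. Choose $k\equiv k_j\pmod{a_j'}$ for all $j$. The substitution $t\mapsto\exp(-2\pi\mathrm ik/Q)t$ turns all the coefficients into $\pm1$. So real points are dense in every component.

For (iii), assume $j_0=1$. Take $h_1=z_1^{s_1+1}$ and $h_j=c_jz_j^{s_j+1}(1+z_j)$ for $j\ge2$, so that $a\sigma=e^+(\mathbf s)$. Each $h_j$ with $j\ge2$ has one non-zero critical value, taken at a simple critical point. Choose $c_j>0$ so that these values are distinct.

The monodromy group of $u$ on $\Gamma$ acts on the product of the fibres of the $h_j$, transitively on each factor. For $j\ge2$, a loop around 0 induces a cycle of length $a_j-1$ on the $j$-th factor, so the action there is doubly transitive. A loop around the non-zero critical value of $h_j$ induces a transposition on that factor and fixes the others. Its conjugates therefore generate the full symmetric group of that factor, acting trivially on the rest.

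So the group is transitive on the product. Every component of $\Gamma$ has positive dimension and $u$ has finite fibres, so $\Gamma$ is irreducible. It has a real point over every $u>0$, and hence its real points are dense. □

**Proof of Proposition 3.2**

Suppose that networks with $m$ units have errors $\varepsilon_n\to0$. Lemma 7.1 gives functionals $\mu_n(h)=\sum_iw_{in}h(\mathbf z_{in})$, with at most $m$ nodes, such that $\mu_n(h)=D^{\mathbf s}h(\mathbf 0)+\mathcal O(\varepsilon_n)$ for every polynomial $h$. Consider the matrices
$$G_n(h)=\big(\mu_n(h\mathbf z^{\beta+\beta'})\big)_{\beta,\beta'\le\mathbf s}=U_n^{\mathsf T}\operatorname{diag}(w_{in}h(\mathbf z_{in}))\,U_n,\qquad U_n=(\mathbf z_{in}^\beta)_{i,\beta}.$$
The limit of $G_n(1)$ is invertible, so $m\ge N$.

If $m=N$, then $U_n$ is square and invertible for large $n$. The trace of $G_n(1)^{-1}G_n(h)$ is then $\sum_ih(\mathbf z_{in})$. Up to $\mathcal O(\varepsilon_n)$, this matrix represents multiplication by $h$ modulo the $z_j^{s_j+1}$. For $h=\|\mathbf z\|^2$ that operator is nilpotent, and so $\sum_i\|\mathbf z_{in}\|^2=\mathcal O(\varepsilon_n)$.

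If the weights are bounded by $B_n$, we get $\mu_n(\mathbf z^{\mathbf s})=\mathcal O(B_n\varepsilon_n^{|\mathbf s|/2})$. The left side has a non-zero limit. Hence $E(f,N,B)B^{2/|\mathbf s|}$ cannot tend to zero along any sequence $B\to\infty$.

Conversely, the product of central differences with step $\delta$ uses $N$ units, has weights $\mathcal O(\delta^{-|\mathbf s|})$, and has error $\mathcal O(\delta^2)$. □

**Lemma 7.5** *Let $f=\sum_c(P_c)_{\mathbf y_c}\phi$, with admissible and not necessarily distinct $\mathbf y_c$. Suppose that*
$$P_c(h)=\sum_{j=0}^{S_c}a_{cj}\,(h\circ\boldsymbol\xi_c)^{(j)}(0),$$
*where $S_c\ge1$ and the $\boldsymbol\xi_c$ are real polynomial curves with $\boldsymbol\xi_c(0)=\mathbf 0$. Then $\alpha(f,m)\ge m/S-2$, where $S=\sum_cS_c$.*

**Proof.** We may assume $m>2S$. Put $m_c=\lfloor mS_c/S\rfloor$. In the expression for $P_c$, replace $h\circ\boldsymbol\xi_c$ by its Lagrange interpolant at $\delta,2\delta,\dots,m_c\delta$. This gives weights $\mathcal O(\delta^{-S_c})$ and error $\mathcal O(\delta^{m_c-S_c})$. Choosing $\delta$ separately for each $c$, we obtain the exponent $\min_c(m_c/S_c-1)\ge m/S-2$. □

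**Proof of Theorem 4.1**

Consider one functional $P$ of order $s\ge1$, put $n=N(P)-1$, and let $\mu$ be an $(m,\alpha)$-formula for $P$. Let $\mathfrak m$ be the ideal of complex polynomials vanishing at $\mathbf 0$, and put
$$I=\{g:P(gh)=0\text{ for all }h\},\qquad I'=\{g:P(gh)=0\text{ for all }h\in\mathfrak m\}.$$
Both are proper ideals containing a power of $\mathfrak m$, so both lie in $\mathfrak m$. The form $P(hg)$ pairs $\mathfrak m/I$ perfectly with $\mathcal A=\mathbb C[\mathbf z]/I'$. Hence $\dim\mathcal A=n$.

Choose a linear form $t$ with $P(t^s)\ne0$ and $\langle t(\mathbf z_i)\rangle=\langle\mathbf z_i\rangle$ for all $i$. Multiplication by $t$ is nilpotent on $\mathcal A$. Take a Jordan basis $t^jg_l$, $0\le j<n_l$, so that $\sum_ln_l=n$. Let $h_k\in\mathfrak m$ represent the element of the dual basis corresponding to $t^{n_k-1}g_k$. Then $P(h_kg_lt^j)=1$ if $k=l$ and $j=n_k-1$, and it is 0 otherwise.

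Put
$$R_{kl}(\zeta)=\sum_i\frac{w_ih_k(\mathbf z_i)g_l(\mathbf z_i)}{\zeta-t(\mathbf z_i)},\qquad F=\operatorname{diag}(\zeta^{-n_k}).$$
The coefficient of $\zeta^{-j-1}$ in $(R-F)_{kl}$ is $(\mu-P)(h_kg_lt^j)$. Each node contributes a residue of rank at most one, so $R-F$ has degree at most $m+n$. Since
$$\langle h_k(\mathbf z_i)\rangle\le\langle\mathbf z_i\rangle\le\langle\zeta-t(\mathbf z_i)\rangle_Y,$$
we have $\langle R\rangle_Y\le1$. Lemma 7.2 applies with $H=1$, and the $Y_k$ are the numbers $1/n_k$. It gives $(\alpha+1)n\le m+n$, that is,
$$\alpha n\le m.\tag{7.4}$$

We next improve this when $n>s$. In $\mathcal A$ we have $\mathfrak m^s=0$ and $t^{s-1}\ne0$. So the Jordan basis can be chosen with $g_1=1$ and $n_1=s$; in particular, $n\ge s$ always. For $l\ge2$, the relation $t^{s-1}g_l=g_l(\mathbf 0)t^{s-1}$ forces $g_l(\mathbf 0)=0$.

Let $\vartheta=1/(2n(s+1))$, and let $m_0$ be the number of nodes of size greater than $-\vartheta$. Define
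$$\chi=\prod\big(1-(t/t(\mathbf z_i))^{s+1}\big),$$
with the product taken over these nodes. Then $P(\chi h)=P(h)$, and the coefficients of $\chi$ have size at most $m_0/(2n)$. Its values at the remaining nodes have size at most 0. Thus $h\mapsto\mu(\chi h)$ is an $(m-m_0,\alpha')$-formula with $\alpha'=\alpha-m_0/(2n)$, and all its nodes have size at most $-\vartheta$.

Form $R$ for this new formula. Its columns with $l\ge2$ have size at most $1-\vartheta$. Multiply the first columns of $R$ and $F$ by an element of size $-\vartheta$, and apply Lemma 7.2 with $H=1-\vartheta$. The $Y_k$ are now $1/s$ and the numbers $(1-\vartheta)/n_l$, $l\ge2$. With
$$n'=s+\frac{n-s}{1-\vartheta},\qquad n<n'\le2n,$$
we obtain $(\alpha'+1-\vartheta)n'\le m-m_0+n$. This also holds trivially when $\alpha'+1-\vartheta\le0$. Since $m_0n'/(2n)\le m_0$, it follows that
$$\alpha n'\le m+n.\tag{7.5}$$

By (7.1), summing (7.4) over the $P_c$ gives $\alpha(f,m)\le m/\ell$. If some $P_c$ has $n>s$, using (7.5) for that term gives $\liminf m/\alpha(f,m)>\ell$.

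Finally, suppose that $n=s$. Choose a real linear form $t$ with $P(t^s)\ne0$. Then $1,t,\dots,t^s$ are independent modulo $I$, and so they form a basis of the quotient. Hence $z_j\equiv\xi_j(t)$ modulo $I$, for real polynomials $\xi_j$ vanishing at 0. It follows that
$$P(h)=\sum_{j\le s}\frac{P(t^j)}{j!}(h\circ\boldsymbol\xi)^{(j)}(0).$$
If this holds for every $P_c$, Lemma 7.5 gives $\alpha(f,m)\ge m/\ell-2$. □

**Proof of Theorem 4.2**

The bilinear form $P(gh)$ has rank $r$ on linear forms. Choose linear forms $g_1,\dots,g_r$ on which it is non-degenerate. Apply (7.1) and Lemma 7.3 with all $q_j=1$, $S=2$, $\Phi=(g_kg_l)$ and $\rho=1$. This gives $\alpha(f,m)\le m/(2r)$.

Conversely, write the symbol as $\sum_{k=1}^r\epsilon_k(\mathbf a_k\cdot\mathbf z)^2+\mathbf b\cdot\mathbf z+c$, with $\epsilon_k=\pm1$. Put $\boldsymbol\xi_1(t)=t\mathbf a_1+\epsilon_1t^2\mathbf b/2$, and $\boldsymbol\xi_k(t)=t\mathbf a_k$ for $k\ge2$. Then
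$$P(h)=c\,h(\mathbf 0)+\sum_{k=1}^r\epsilon_k(h\circ\boldsymbol\xi_k)''(0),$$
and Lemma 7.5 applies with $S=2r$. □

## Bibliography

[1] F. Girosi and T. Poggio, "Networks and the best approximation property", *Biological Cybernetics*, vol. 63, pp. 169–176, 1990.

[2] V. Kůrková, "Trade-off between the size of weights and the number of hidden units in feedforward networks", Technical report V-695, Institute of Computer Science, Prague, 1996.

[3] S. Mahan, E. King and A. Cloninger, "Nonclosedness of sets of neural networks in Sobolev spaces", arXiv:2007.11730.

[4] T. De Ryck, S. Lanthaler and S. Mishra, "On the approximation of functions by tanh neural networks", arXiv:2104.08938.

[5] D. Fernández, "Singular parameters and missing limits in neural PDE solvers", arXiv:2610.06770.

[6] B. Li, Z. Shen, H. Yang and S. Zhang, "Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression", arXiv:2609.25710.

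[7] D. Rolnick and M. Tegmark, "The power of deeper networks for expressing natural functions", arXiv:1705.05502.

[8] I. Bioli, I. C. Gonnella, C. Marcati and F. Pichi, "Irreducible shallow tanh neural networks are a manifold", arXiv:2611.30553.

[9] P. Kergin, "A natural interpolation of $C^K$ functions", *Journal of Approximation Theory*, vol. 29, pp. 278–293, 1980.

[10] C. A. Micchelli, "A constructive approach to Kergin interpolation in $R^k$: multivariate B-splines and Lagrange interpolation", *Rocky Mountain Journal of Mathematics*, vol. 10, pp. 485–497, 1980.

[11] A. H. Lightstone and A. Robinson, *Nonarchimedean Fields and Asymptotic Expansions*, North-Holland, Amsterdam, 1975.

[12] L. V. Ahlfors, *Conformal Invariants*, McGraw-Hill, New York, 1973.

[13] J. M. Landsberg and G. Ottaviani, "Equations for secant varieties of Veronese and other varieties", *Annali di Matematica Pura ed Applicata*, vol. 192, pp. 569–606, 2013.

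[14] L. Oeding, "Border ranks of monomials", arXiv:1608.02530.

[15] D. Eisenbud and F.-O. Schreyer, "Resultants and Chow forms via exterior syzygies", *Journal of the American Mathematical Society*, vol. 16, pp. 537–579, 2003.

[16] A. Beauville, "An introduction to Ulrich bundles", *European Journal of Mathematics*, vol. 4, pp. 26–36, 2018.
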